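# The exact Erdős–Rényi threshold for directed networks with negative link externalities

Claude

*Autonomous unpublished manuscript*

Mele (2017) obtains a directed exponential random graph model (ERGM) as the long-run law of a network formation game. When the players are identical and value only direct and indirect links, a directed network $g$ on $n$ nodes has probability

$$\pi_n(g;\alpha,\beta)=\exp\left\{n^2\left[\alpha\frac{\sum_{i,j}g_{ij}}{n^2}+\beta\frac{\sum_{i,j,k}g_{ij}g_{jk}}{n^3}-\psi_n\right]\right\},\tag{1}$$

where $\psi_n$ is the normalization. The first statistic is the density of links. The second is the density of directed two-paths, and $\beta$ measures the externality that a link imposes on others.

For $\beta>0$, Mele shows that $\lim\psi_n$ solves a one-variable problem and that large networks look like directed Erdős–Rényi graphs. He also shows that this fails when $\beta$ is below some unspecified negative constant. That argument locates neither the point of failure nor the network that appears afterwards.

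We remove the sign restriction on $\beta$. The Erdős–Rényi description holds **if and only if**

$$\beta\ge -C(\alpha),\qquad C(\alpha)=\frac{(1+z)^2}{z},\quad\text{where } z>0\text{ solves }\ \log z+2z=\alpha-2\tag{2}$$

(Theorem 2). At the threshold there is a second-order transition, in which the players split into equal groups of senders and receivers. For $\alpha\le\log\frac{1+\sqrt3}{2}$, and so for every $\alpha\le0$, an explicit two-group network is the unique limit for all $\beta<-C(\alpha)$. This solves the model for all $\beta$ in that range of $\alpha$ (Theorem 3). For large $\alpha$, hierarchies with any prescribed number of groups occur (Theorem 4). We also find the exact threshold when weak cycle effects are added (Theorem 5).

Sections 1 and 2 collect the background. Sections 3 to 6 contain the new results, and Section 7 translates them to the random network.

## 1 A short review of directed graph limits

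A *graphon* is a measurable function $h:[0,1]^2\to[0,1]$, not necessarily symmetric. Equalities between functions hold almost everywhere. The out-degree, in-degree, link density and two-path density of $h$ are

$$a(x)=\int h(x,y)\,dy,\qquad b(x)=\int h(y,x)\,dy,\qquad \rho(h)=\iint h,\qquad P(h)=\int ab .$$

We write $\sigma(x)=e^x/(1+e^x)$ and

$$I(x)=x\log x+(1-x)\log(1-x),\qquad I_\mu(x)=x\log\frac x\mu+(1-x)\log\frac{1-x}{1-\mu},$$

and we set $\mathcal I(h)=\iint I(h)$ and $\mathcal I_\mu(h)=\iint I_\mu(h)$.

The cut distance is $d_\square(h,h')=\sup_{S,T}|\int_{S\times T}(h-h')|$. Its infimum over measure-preserving relabelings of $[0,1]$ is denoted by $\delta_\square$. We use the following standard facts; see Chatterjee and Varadhan (2011), Lovász (2012) and, for directed graphs, Mele (2017, Appendix D).

- The space of graphons is compact under $\delta_\square$, and the graphons of finite 0–1 matrices are dense in it.
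- The densities $\rho$ and $P$, and the densities of directed cycles of length at least three, are continuous.
- The functional $\mathcal I$ is lower semicontinuous.

Taking $S$ or $T$ equal to $[0,1]$ shows that convergence in $d_\square$ implies $L^1$ convergence of both degree functions.

## 2 The variational problem (Mele 2017)

Define
$$L(h)=\alpha\rho(h)+\beta P(h)-\mathcal I(h).$$
A *maximizer* is a graphon at which $L$ attains its global maximum. The following statement is our starting point.

**THEOREM 1** *(Mele 2017, Appendix D, Theorems 10, 11, 14 and 18).*

1. *We have $\psi_n\to\psi=\max_hL(h)$. For each $\eta>0$, the probability that a network drawn from (1) is at $\delta_\square$-distance more than $\eta$ from the set of maximizers is exponentially small in $n^2$.*
2. *If $\beta>0$, all maximizers are constant, and*
$$\psi=\max_{\mu\in[0,1]}\{\alpha\mu+\beta\mu^2-I(\mu)\}.\tag{3}$$
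3. *For each $\alpha$, no maximizer is constant when $\beta$ is sufficiently negative.*

*Part 1 also holds when multiples of the densities of directed cycles of length at least three are added to (1) and to $L$.*

The undirected theory is due to Chatterjee and Diaconis (2013), and problem (3) is analyzed by Radin and Yin (2013). For undirected stars (Chatterjee and Diaconis 2013) and outward stars (Aristoff and Zhu 2018), the scalar formula holds for both signs of $\beta$. Directed two-paths are different, because a network can avoid them by making in-degrees and out-degrees negatively correlated.

The closest work on negative interactions concerns undirected lower tails in the sparse limit. Following Zhao (2017), Chin (2026) proved that the transition is of first order for nonbipartite subgraphs. Huang and Li (2026) found the threshold and the two-block optimizers for triangles, with computer assistance. Those results do not cover (1), and we know of no earlier determination of its threshold or of its nonconstant maximizers.

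## 3 The exact threshold

In Sections 3 to 5 we take $\beta<0$ and put $\lambda=-\beta$. The function in (3) is then strictly concave. We denote its maximizer by $\mu$ and write

$$c_0=\log\frac{\mu}{1-\mu}=\alpha-2\lambda\mu,\qquad \omega=\mu(1-\mu).$$

Expanding around the constant graphon $\mu$ gives the exact identity

$$L(\mu)-L(h)=\mathcal I_\mu(h)+\lambda Q_\mu(h),\qquad Q_\mu(h)=\int(a-\mu)(b-\mu).\tag{4}$$

We therefore need the best constant in a bound of $-Q_\mu$ by $\mathcal I_\mu$. We obtain it by treating present and absent links separately. Let $J(x)=x\log x-x+1$.

**LEMMA 1** *For all real $a,b\ge0$ with $(a,b)\ne(1,1)$,*
$$\Delta(a,b):=J(a)+J(b)-J\Big(\frac{a+b}2\Big)+(a-1)(b-1)>0 .$$

**Proof.** We have $\Delta(0,0)=2$. Otherwise, by symmetry, write $a=s(1+x)$ and $b=s(1-x)$ with $s>0$ and $0\le x\le1$. Then

$$\frac{\Delta}{s}=D(s,x):=\log s-3+\frac2s+s(1-x^2)+(1+x)\log(1+x)+(1-x)\log(1-x).$$

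Since $s^2\partial_sD=(1-x^2)s^2+s-2$, the minimum over $s$ is attained at the unique positive root $s(x)$ of this polynomial. We have $s(0)=1$ and $D(1,0)=0$. For $0<x<1$,

$$\frac{d}{dx}D(s(x),x)=2x\,(\ell-s(x)),\qquad \ell=\frac{\operatorname{artanh}x}{x}.$$

It suffices to show that $\ell>s(x)$, that is, $(1-x^2)\ell^2+\ell-2>0$. This is a known inequality of Wilker type. Putting $x=\tanh t$ and multiplying by $\sinh^2t$ turns the left side into

$$t^2+t\sinh t\cosh t-2\sinh^2t=\sum_{j\ge3}\Big(\frac j2-1\Big)\frac{(2t)^{2j}}{(2j)!}>0.\qquad■$$

For a bounded kernel $w\ge0$, define $a,b,\rho$ as for a graphon. Let $w^\circ(x,y)=a(x)b(y)/\rho$, with $w^\circ=0$ if $\rho=0$, and put

$$R(w)=\iint\Big[w\log\frac{w}{w^\circ}-w+w^\circ\Big].$$

The functional $R$ is nonnegative and homogeneous of degree one, and it vanishes only if $w=w^\circ$. For $a,b\in[0,1]$ put

$$\Delta_\mu(a,b)=\mu\,\Delta\Big(\frac a\mu,\frac b\mu\Big)+(1-\mu)\,\Delta\Big(\frac{1-a}{1-\mu},\frac{1-b}{1-\mu}\Big).$$

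**LEMMA 2** *For every $\mu\in(0,1)$ and every graphon $h$,*

$$\mathcal I_\mu(h)+\frac{Q_\mu(h)}{\mu(1-\mu)}\ \ge\ R(h)+R(1-h)+\int\Delta_\mu(a,b).\tag{5}$$

*The right side is positive unless $h=\mu$.*

**Proof.** For any bounded $w\ge0$, expanding the logarithm in $R$ gives
$$\iint J(w)=R(w)+\int J(a)+\int J(b)-J(\rho).$$
Both $a$ and $b$ have mean $\rho$, so $J(\rho)\le\int J((a+b)/2)$ by Jensen's inequality. Hence

$$\iint J(w)+\int(a-1)(b-1)\ge R(w)+\int\Delta(a,b).$$

Apply this to $h/\mu$ and to $(1-h)/(1-\mu)$, and add the results with weights $\mu$ and $1-\mu$. We obtain (5), because
$$I_\mu(x)=\mu J\Big(\frac x\mu\Big)+(1-\mu)J\Big(\frac{1-x}{1-\mu}\Big),\qquad\frac1\mu+\frac1{1-\mu}=\frac1{\mu(1-\mu)}.$$
If the right side of (5) vanishes, Lemma 1 gives $a=b=\mu$. Then $R(h)=0$ gives $h=h^\circ=\mu$. ■

**THEOREM 2** *(Exact threshold). Let $\alpha\in\mathbb R$, and let $C(\alpha)$ be given by (2).*

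1. *If $-C(\alpha)\le\beta<0$, the constant $\mu$ is the unique maximizer.*
2. *If $\beta<-C(\alpha)$, no maximizer is constant.*

*Thus (3) holds if and only if $\beta\ge-C(\alpha)$. For $\beta<0$, this condition is equivalent to $\lambda\omega\le1$.*

**Proof.** If $\lambda\omega\le1$, write (4) as
$$L(\mu)-L(h)=(1-\lambda\omega)\,\mathcal I_\mu(h)+\lambda\omega\,\big[\mathcal I_\mu(h)+Q_\mu(h)/\omega\big].$$
By Lemma 2 this is positive for $h\neq\mu$.

Suppose that $\lambda\omega>1$. Let $\chi=1$ on $[0,\frac12]$ and $\chi=-1$ elsewhere, and take

$$h(x,y)=\mu+\varepsilon(\chi(x)-\chi(y)).\tag{6}$$

Then $Q_\mu(h)=-\varepsilon^2$ and $\mathcal I_\mu(h)=\varepsilon^2/\omega+O(\varepsilon^4)$. For small $\varepsilon$, this graphon beats the best constant.

It remains to express the condition in terms of the parameters. The first order condition for $\mu$ gives

$$\lambda\omega-1=\frac{1-\mu}{2}\Big[\alpha-\log\frac{\mu}{1-\mu}-\frac{2}{1-\mu}\Big].\tag{7}$$

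As $\lambda$ runs from $0$ to $\infty$, $\mu$ decreases from $\sigma(\alpha)$ to $0$ with negative derivative. The bracket therefore increases, with positive derivative, from a negative value to $+\infty$. At its zero, $z=\mu/(1-\mu)$ solves the equation in (2), and $\lambda=1/\omega=(1+z)^2/z$.

Finally, (3) is immediate for $\beta=0$, and for $\beta>0$ it is part 2 of Theorem 1. ■

For example, $C(-3)\approx152.4$ and $C(0)\approx11.3$. The smallest value is $C(4)=4$.

## 4 Senders and receivers

We begin with a description of maximizers that is valid for all $\beta<0$. The use of analyticity in part 1 below comes from Kenyon, Radin, Ren and Sadun (2017). Optimality of individual vertices, as in part 2, is used in undirected problems by Radin and Sadun (2024) and by Huang and Li (2026).

Given a maximizer $h$, define
$$F(r)=\int\sigma(\alpha-\lambda r-\lambda a(y))\,dy,\qquad G(r)=\int\sigma(\alpha-\lambda r-\lambda b(y))\,dy,\qquad H=G\circ F .$$
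Both $F$ and $G$ are real analytic bijections $\mathbb R\to(0,1)$ with negative derivative. Also define
$$A(r)=\max\Big\{\int[(\alpha-\lambda a)u-I(u)]\ :\ u:[0,1]\to[0,1],\ \int u=r\Big\},$$
and define $B(r)$ in the same way with $b$ in place of $a$.

**LEMMA 3** *Let $h$ be a maximizer.*

1. *We have*
$$h(x,y)=\sigma(\alpha-\lambda b(x)-\lambda a(y)).\tag{8}$$
*The pair $(a,b)$ takes finitely many values $(a_i,b_i)$, with $b_1<\dots<b_k$ and $a_1>\dots>a_k$, on sets of positive measure. We call these sets the* levels *of $h$.*
2. *Each $(a_i,b_i)$ maximizes $V(r,r')=A(r)+B(r')-\lambda rr'$ over $[0,1]^2$.*
3. *Each $b_i$ is a fixed point of $H$ with $H'(b_i)\le1$, and $H$ has at least $2k-1$ fixed points in $[b_1,b_k]$.*

**Proof.** Put $Z(x,y)=\alpha-\lambda b(x)-\lambda a(y)$. For any graphon $h'$, convexity of $\mathcal I$ gives
$$0\ge L(h+\varepsilon(h'-h))-L(h)\ge\varepsilon\Big[\iint Z(h'-h)-\mathcal I(h')+\mathcal I(h)\Big]-O(\varepsilon^2).$$
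So $h$ maximizes $\iint Zh'-\mathcal I(h')$, which proves (8). Integrating (8) gives $a=F(b)$ and $b=G(a)$, and hence $b=H(b)$. A bounded analytic function on $\mathbb R$ has finitely many fixed points. This proves part 1.

For $r=F(\tau)$, the maximum defining $A(r)$ is attained at $u=\sigma(\alpha-\lambda\tau-\lambda a)$, with multiplier $\lambda\tau$. Thus $A'=\lambda F^{-1}$, and likewise $B'=\lambda G^{-1}$. By (8), the rows and columns of level $i$ attain $A(a_i)$ and $B(b_i)$.

Take a subset $E$ of level $i$ of measure $\varepsilon$, and two functions $u,v:[0,1]\to[0,1]$. For $x\in E$ and $y\notin E$, replace $h(x,y)$ by $u(y)$ and $h(y,x)$ by $v(y)$. The change in $L$ is
$$\varepsilon\Big\{\int[(\alpha-\lambda a)u-I(u)]+\int[(\alpha-\lambda b)v-I(v)]-\lambda\int u\int v-V(a_i,b_i)\Big\}+O(\varepsilon^2).$$
This cannot be positive, which proves part 2.

Consequently each $b_i$ is a global maximum of $\Phi(\tau)=V(F(\tau),\tau)$ on $(0,1)$. Since $\Phi'=\lambda(G^{-1}-F)$, the critical points of $\Phi$ are the fixed points of $H$. Rolle's theorem supplies one strictly between any two consecutive $b_i$. Finally, $\Phi''(b_i)\le0$ reads $1/G'(a_i)\le F'(b_i)$, which is $H'(b_i)\le1$. ■

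By (8), a maximizer with $k$ levels is a block model with exactly $k$ distinct blocks. Our candidate with two levels has blocks $[0,\frac12]$ and $(\frac12,1]$ and link probabilities

$$h_{c,t}=\begin{pmatrix}\sigma(c)&\sigma(c+t)\\ \sigma(c-t)&\sigma(c)\end{pmatrix},\qquad t>0 .$$

The first block consists of the senders. The degrees are
$$a_1=b_2=\tfrac12[\sigma(c)+\sigma(c+t)],\qquad b_1=a_2=\tfrac12[\sigma(c)+\sigma(c-t)].$$
Equation (8) for $h_{c,t}$ says that $t=\lambda(a_1-b_1)$ and $c=\alpha-\lambda(a_1+b_1)$. We have
$$\sigma(c+t)-\sigma(c-t)=\frac{\sinh t}{\cosh c+\cosh t},\qquad \sigma(c+t)+\sigma(c-t)=1+\frac{\sinh c}{\cosh c+\cosh t},\tag{9}$$
so these two conditions become

$$\cosh c+\cosh t=\frac{\lambda\sinh t}{2t},\qquad \alpha-\lambda=c+\frac\lambda2\tanh\frac c2+\frac{t\sinh c}{\sinh t}.\tag{10}$$

**LEMMA 4** *If $\lambda>C(\alpha)$, system (10) has exactly one solution $(c,t)$ with $t>0$.*

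**Proof.** Note that $\lambda>4$. The first equation can be solved for $c$ exactly when $2t\coth(t/2)\le\lambda$, which defines an interval $(0,t_\lambda]$. On this interval it determines $y=y(t)=|c|$. The right side of the second equation is odd in $c$ and has the sign of $c$. So we must show that
$$\Theta(t)=y+\frac\lambda2\tanh\frac y2+\frac{t\sinh y}{\sinh t}$$
takes the value $|\alpha-\lambda|$ exactly once.

We have $\Theta(t_\lambda)=0$ and $\Theta(0+)=y_0+\lambda\tanh(y_0/2)$, where $2(1+\cosh y_0)=\lambda$. On the other hand, $\alpha-\lambda=c_0+\lambda\tanh(c_0/2)$ and $2(1+\cosh c_0)=1/\omega<\lambda$. Hence $|\alpha-\lambda|<\Theta(0+)$, and it suffices to prove that $\Theta'<0$ on $(0,t_\lambda)$.

Put
$$X=\cosh y,\quad \kappa=\frac t{\sinh t},\quad N=\coth t-\frac1t,\quad Y=\frac{\sinh t\cosh t-t}{t\cosh t-\sinh t},\quad W=1+\frac1\kappa .$$
All five quantities are positive, and $\kappa'=-\kappa N$. The first equation in (10) gives $\lambda/2=\kappa(X+\cosh t)$ and $X'=N(X-Y)$. Therefore

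$$\frac{\sinh y}{\kappa N}\,\Theta'=(X-Y)\Big(X+W+\frac{\cosh t-1}{1+X}\Big)-(X^2-1)\le (W-Y)X-YW+\cosh t .$$

The difference $Y-W$ has the sign of
$$\sinh^2t+t\sinh t-t^2(1+\cosh t)=\sum_{j\ge2}\big[2^{2j-1}-4j(j-1)\big]\frac{t^{2j}}{(2j)!}>0 .$$
The upper bound is thus at most $\cosh t-W^2$. This is negative, because
$$W^2-\cosh t=1+\sum_{j\ge0}\big[2^{2j+1}-(2j+2)(2j-1)\big]\frac{t^{2j}}{(2j+2)!}>0.\qquad■$$

Next we show that two levels must have equal size. Let
$$K(s)=\log(1-\mu+\mu e^s)-\mu s=\max_{x\in[0,1]}\{s(x-\mu)-I_\mu(x)\},$$
where the maximum is attained only at $x=\sigma(c_0+s)$. Define
$$\Psi(\tau,w)=\frac14\Big[K(\tau-w)+K(-\tau-w)+2K(-w)+\frac{w^2-\tau^2}{\lambda}\Big].$$
This function is strongly convex in $w$. Let $w(\tau)$ be its minimizer and $\Psi^*(\tau)$ its minimum value.

**LEMMA 5** *Let $\lambda>C(\alpha)$, and let $(c,t)$ solve (10) with $t>0$. If a maximizer has at most two levels, then it is a relabeling of $h_{c,t}$, and*
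$$\psi-L(\mu)=\Psi^*(t)=\max_{\tau>0}\Psi^*(\tau).$$

**Proof.** The map $h(x,y)\mapsto1-h(y,x)$ turns the problem into the one with $\alpha$ replaced by $2\lambda-\alpha$, up to an additive constant. It sends $\mu$ to $1-\mu$ and $h_{c,t}$ to $h_{-c,t}$, and it preserves $\lambda\omega$ and $\Psi^*$. So we may assume that $c_0\le0$.

For any graphon put
$$m=\frac{a-b}2,\qquad d=\frac{a+b}2-\mu,\tag{11}$$
so that $Q_\mu=\int(d^2-m^2)$. For bounded functions $u,v$, let $Z(x,y)=u(x)-u(y)-v(x)-v(y)$. Completing squares in (4) gives

$$\begin{aligned}L(h)-L(\mu)={}&\iint[Z(h-\mu)-I_\mu(h)]+\frac1\lambda\int(v^2-u^2)\\&+\frac1\lambda\int(u-\lambda m)^2-\frac1\lambda\int(v-\lambda d)^2 .\end{aligned}\tag{12}$$

First fix $\tau>0$ and $w=w(\tau)$. Take $u=\tau\chi/2$, $v=w/2$ and $h=\sigma(c_0+Z)=h_{c_0-w,\tau}$. The first two terms on the right of (12) sum to $\Psi^*(\tau)$. The last term vanishes, because $\partial_w\Psi=0$ says precisely that $v=\lambda d$. Hence
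$$\psi-L(\mu)\ge\Psi^*(\tau)\quad\text{for all }\tau>0.\tag{13}$$

Now let $h$ be the given maximizer. It is not constant, so it has exactly two levels, of measures $p_1$ and $p_2$. Since $\int m=0$, the function $u=\lambda m$ takes the values $p_2\tau$ and $-p_1\tau$ on them, for some $\tau>0$. Let $w=w(\tau)$. By (9) and $c_0\le0$, we have $\sigma(c_0+\tau)+\sigma(c_0-\tau)\ge2\mu$. Thus $\partial_w\Psi(\tau,0)\le0$, and so $w\ge0$.

Take $v=p_2w$ on the first level and $v=p_1w$ on the second. Then (12) gives

$$\begin{aligned}\psi-L(\mu)\le{}& p_1p_2\Big[K(\tau-w)+K(-\tau-w)+\frac{w^2-\tau^2}\lambda\Big]\\&+p_1^2K(-2p_2w)+p_2^2K(-2p_1w).\end{aligned}\tag{14}$$

Write $K(-s)=s\Gamma(s)$, where $\Gamma(s)=\int_0^1[\mu-\sigma(c_0-sx)]\,dx$. Since $\sigma$ is convex on $(-\infty,0]$, the function $\Gamma$ is concave and increasing on $[0,\infty)$. The last two terms of (14) therefore sum to
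$$2p_1p_2w\,[p_1\Gamma(2p_2w)+p_2\Gamma(2p_1w)]\le2p_1p_2w\,\Gamma(4p_1p_2w)\le2p_1p_2K(-w).$$
Together with (13) and Theorem 2, this yields
$$0<\psi-L(\mu)\le4p_1p_2\Psi^*(\tau)\le4p_1p_2\,(\psi-L(\mu)).$$
So $p_1=p_2=\frac12$, and equality holds throughout. Equality in (14) forces $h=\sigma(c_0+Z)$, which is a relabeling of $h_{c_0-w,\tau}$. By (8) and Lemma 4, $(c_0-w,\tau)=(c,t)$. ■

It remains to bound the number of levels. For this we use the Schwarzian derivative, a standard tool for interval maps (Singer 1978).

**THEOREM 3** *(Solution beyond the threshold). Fix $\alpha$, let $\beta<-C(\alpha)$, and let $(c,t)$ be the solution of (10) with $t>0$. Suppose that one of the following holds:*

1. *$\alpha\le\log\frac{1+\sqrt3}2$;*
2. *$\beta$ is sufficiently close to $-C(\alpha)$;*
3. *$\beta$ is sufficiently negative, depending on $\alpha$.*

*Then $h_{c,t}$ is the unique maximizer up to relabeling, and*
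$$\psi=\lambda a_1b_1+\tfrac14\log\big[(1+e^c)^2(1+e^{c+t})(1+e^{c-t})\big].\tag{15}$$
*For every $\alpha$, as $\beta\uparrow-C(\alpha)$,*
$$t^2\sim3\lambda(\lambda\omega-1),\qquad \psi-L(\mu)\sim\tfrac38(\lambda\omega-1)^2 .\tag{16}$$
*In particular, $\psi$ is once but not twice differentiable in $\beta$ at the threshold.*

**Proof.** By Lemma 5, uniqueness follows if every maximizer has $k\le2$ levels. Formula (15) then follows from (8), since $s\sigma(s)-I(\sigma(s))=\log(1+e^s)$.

The Schwarzian derivative is $Sf=f'''/f'-\frac32(f''/f')^2$. Suppose that $SF<0$ and $SG<0$ on $[0,1]$. Then on $[0,1]$ we have
$$SH=(SG\circ F)(F')^2+SF<0,\qquad \big((H')^{-1/2}\big)''=-\tfrac12(H')^{-1/2}\,SH>0.$$
So $H'=1$ at no more than two points, and $H$ has at most three fixed points. Lemma 3 then gives $k\le2$.

To compute $SF(r)$, let $q(y)=\sigma(\alpha-\lambda r-\lambda a(y))$, and draw $y$ with density proportional to $q(1-q)$. From $\sigma''=\sigma'(1-2\sigma)$ and $\sigma'''=\sigma'(1-6\sigma+6\sigma^2)$ we get

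$$\frac{SF(r)}{\lambda^2}=\mathbb E(1-6q+6q^2)-\frac32(1-2\,\mathbb Eq)^2=6\operatorname{Var}(q)-\frac12 .\tag{17}$$

The same formula holds for $G$, with $b$ in place of $a$.

*Case 1.* Here $\sigma(\alpha)\le1/\sqrt3$. For $r\ge0$, the function $q$ takes finitely many values in $(0,1/\sqrt3)$. Hence $\operatorname{Var}(q)<1/12$, and (17) is negative.

*Case 2.* Let $\lambda\downarrow C(\alpha)$, and choose any maximizers. Every $\delta_\square$-limit point is a maximizer at $\lambda=C(\alpha)$, so by Theorem 2 it is the constant one. Thus $a$ and $b$ converge in $L^1$ to that constant. The weights $q(1-q)$ stay bounded away from zero, so $\operatorname{Var}(q)\to0$ uniformly in $r\in[0,1]$. Hence (17) is eventually negative.

*Case 3.* Here we count levels directly. Let $p=\sigma(\alpha)$. As in Mele's proof of part 3 of Theorem 1, consider the graphon equal to $p$ on $[0,\frac12]\times(\frac12,1]$ and to zero elsewhere. It shows that $\psi\ge\frac14\log(1+e^\alpha)>0$. A maximizer satisfies $\psi\le\alpha\rho-I(\rho)$, so its link density is at least some $\rho_0(\alpha)>0$.

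For $r\ge0$ we have
$$\lambda(1-p)F(r)\le|F'(r)|\le\lambda F(r)\le\lambda e^{\alpha-\lambda r},$$
and the same bounds hold for $G$. So $H'(b_i)\le1$ implies $\lambda^2(1-p)^2a_ib_i\le1$. Each level therefore has $\min(a_i,b_i)\le M/\lambda$, where $M=1/(1-p)$.

Also $F(0)\ge\max_i a_i\ge\rho_0$. For $0\le r\le M/\lambda$ we obtain $F(r)\ge\rho_0e^{-M}$, and hence
$$H'(r)\le\lambda^2\exp(\alpha-\lambda\rho_0e^{-M})<1$$
when $\lambda$ is large. So at most one level has $b_i\le M/\lambda$. By symmetry, at most one has $a_i\le M/\lambda$. Thus $k\le2$.

*The expansion (16).* In Case 2 we have $t=\lambda\|a-b\|_1\to0$. By the implicit function theorem, $w(\tau)$ and $\Psi^*(\tau)$ are analytic in $(\tau,\lambda)$ and even in $\tau$, with $w(\tau)=O(\tau^2)$. For $w=O(\tau^2)$, Taylor's formula gives
$$4\Psi=\Big(\omega-\frac1\lambda\Big)\tau^2+\Big(2\omega+\frac1\lambda\Big)w^2-\omega(1-2\mu)\tau^2w+\frac{\omega(1-6\omega)}{12}\tau^4+O(\tau^6).$$
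Minimize over $w$, and use $\lambda\omega\to1$ and $(1-2\mu)^2=1-4\omega$. This gives
$$4\Psi^*(\tau)=\frac{\lambda\omega-1}{\lambda}\,\tau^2-\Big(\frac{\omega^2}{6}+o(1)\Big)\tau^4+O(\tau^6),$$
where $o(1)$ refers to $\lambda\downarrow C(\alpha)$. By Lemma 5, $t$ is a positive critical point of $\Psi^*$, and (16) follows. Finally, $L(\mu)$ is analytic in $\beta<0$, and by (7) the zero of $\lambda\omega-1$ is simple. This proves the last assertion. ■

## 5 Hierarchies with many levels

The first case of Theorem 3 cannot extend to all $\alpha$. To see this, we let both parameters grow. Let $T_k$ be the graphon with $k$ ordered blocks of equal size that equals one from block $i$ to block $j$ when $i<j$, and zero otherwise. Put
$$\theta_k=1-\frac23\Big(\frac1k+\frac1{k+1}\Big),\qquad\text{so that}\quad \theta_1=0,\quad\theta_2=\tfrac49,\quad\theta_3=\tfrac{11}{18},\quad\theta_k\uparrow1.$$

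Minimizing $P$ at a given link density is a classical extremal problem; see Brualdi and Solheid (1987) and de Valk (1988, 1989). We claim no novelty for the next lemma, and prove it to have the equality case in the form we need. The proof uses symmetrization in the manner of Zykov and of Bollobás (1976).

**LEMMA 6** *If $k\ge2$ and $\theta_{k-1}<\theta<\theta_k$, then $\theta\rho-P$ is maximized exactly at the relabelings of $T_k$.*

**Proof.** Define the nonnegative quantity
$$\Xi=\iiint\big[h(x,z)(1-h(x,y))(1-h(y,z))+(1-h(x,z))h(x,y)h(y,z)\big].$$
Expanding gives $\Xi=\rho+3P-\int(a+b)^2$. Hence
$$\theta\rho-P=\int\Lambda(a+b)-\frac\Xi3,\qquad\Lambda(s)=\frac{(3\theta+1)s}{6}-\frac{s^2}3 .$$

To find the maximum value, it suffices to bound the objective on 0–1 matrices $(h_{ij})$. Order the vertices by nonincreasing out-degree, and move the ones in each row to its right end. This preserves $a$ and does not increase $P=\iint h(x,y)a(y)$. The new matrix is nonincreasing in $i$ and nondecreasing in $j$.

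Now allow the blocks to have unequal measures $p_i$. If $i<j$ and $h_{ij}=h_{ji}$, monotonicity forces $h_{ii}$ and $h_{jj}$ to have that same value. Move mass $\varepsilon$, of either sign, from $j$ to $i$. Then $\rho$ is affine in $\varepsilon$, and the degrees of $i$ and $j$ do not change. So $P$ is a polynomial of degree at most two in $\varepsilon$, with quadratic coefficient
$$\sum_{l\ne i,j}p_l(h_{li}-h_{lj})(h_{il}-h_{jl})\le0 .$$
The objective is convex in $\varepsilon$, so one of the two blocks can be removed without decreasing it. Repeating this, we reach a matrix with $h_{ij}=1$ and $h_{ji}=0$ for all $i<j$.

Block $i$ now has $a+b=1\pm p_i$. Since $\Lambda(1-p)-\Lambda(1+p)=(1-\theta)p\ge0$, the objective is at most
$$\sum_ip_i\Lambda(1-p_i)=\Lambda(1)+\sum_i\Big[\frac{1-\theta}2p_i^2-\frac13p_i^3\Big].$$
With $p_i+p_j$ and the other weights fixed, this is affine in $p_ip_j$. A maximizing weight vector of smallest support therefore has equal nonzero weights. With $j$ such weights, the bound is the value of the objective at $T_j$. The value at $T_{j+1}$ exceeds the value at $T_j$ exactly when $\theta>\theta_j$. Hence $T_k$ is optimal throughout $(\theta_{k-1},\theta_k)$.

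Let $h$ be optimal at some $\theta$ in this interval. The affine function $\theta'\mapsto\theta'\rho(h)-P(h)$ lies below that of $T_k$ on the interval and touches it at an interior point. So $h$ and $T_k$ have the same $\rho$ and $P$. The quantity
$$\rho+3P-4\rho^2=\Xi+\int(a+b-2\rho)^2$$
vanishes for $T_k$, and hence for $h$. Thus $\Xi=0$ and $a+b=1-1/k$.

From $\Xi=0$, if $h(x,y)>0$ then $h(x,\cdot)\ge h(y,\cdot)$, and if $h(x,y)<1$ then $h(x,\cdot)\le h(y,\cdot)$. So $h(x,y)=1$ where $a(x)>a(y)$, and $h(x,y)=0$ where $a(x)<a(y)$. Rows with the same out-degree coincide.

Since $a+b=1-1/k$, almost every point lies in a level set $E$ of $a$ with $|E|\ge1/k$. On $E\times E$, the function $h$ depends only on its second argument. As $b$ is constant on $E$, it equals a constant $\eta$ there, and $\Xi=0$ gives $\eta\in\{0,1\}$. Finally, $1-|E|+2\eta|E|=1-1/k$ forces $\eta=0$ and $|E|=1/k$. ■

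Yin, Rinaldo and Fadnavis (2016) proved that the undirected edge–triangle model converges to Turán graphons along rays. The next theorem gives a directed counterpart, and it also determines the exact number of blocks at finite parameter values.

**THEOREM 4** *Let $k\ge2$ and $\theta_{k-1}<\theta<\theta_k$. If $\lambda\to\infty$ and $\alpha/\lambda\to\theta$, then the maximizers converge to $T_k$ in $\delta_\square$, and eventually every maximizer has exactly $k$ levels. The same holds, with limit $1-T_k$, if $\alpha/\lambda\to2-\theta$.*

**Proof.** The functional $L/\lambda$ converges uniformly to $\theta\rho-P$. Compactness and Lemma 6 give convergence to $T_k$. After relabeling, the degrees converge in $L^1$. Hence $V/\lambda$ converges uniformly to
$$V_\infty(r,r')=A_\infty(r)+A_\infty(r')-rr',\qquad A_\infty(r)=\int_0^r\Big(\theta-\frac{\lfloor ks\rfloor}k\Big)ds .$$
At the grid points,
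$$k^2V_\infty\Big(\frac jk,\frac lk\Big)=k\theta(j+l)-\binom{j+l}2 .$$
Our assumption on $\theta$ implies $k-2<k\theta<k-1$, so the best grid points are the $k$ points with $j+l=k-1$. On each grid cell, $V_\infty$ is affine in each variable separately, and no two adjacent corners are both optimal. These $k$ points are therefore the only maximizers of $V_\infty$.

By part 2 of Lemma 3, all pairs $(a_i,b_i)$ are within $o(1)$ of these points. By convergence of the degrees, each of the $k$ points is approached by at least one level.

Let $\eta>0$ be the distance from $\theta$ to $\mathbb Z/k$. For $r$ within $\eta/4$ of $\mathbb Z/k$, we eventually have $|\alpha/\lambda-r-a(y)|\ge\eta/2$ for almost all $y$. Then $|F'(r)|\le\lambda e^{-\lambda\eta/2}<1$, and likewise $|G'(r)|<1$. Two different levels near the same grid point would satisfy $|a_i-a_j|<|b_i-b_j|<|a_i-a_j|$, which is impossible.

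The last assertion follows by replacing $h$ with $1-h$ and $\alpha$ with $2\lambda-\alpha$. ■

Thus every maximizer has finitely many blocks, but no bound on their number holds for all parameters.

## 6 Models with directed cycles

Let $\mathcal C_r(h)=\int h(x_1,x_2)\cdots h(x_r,x_1)$ be the density of directed $r$-cycles, and consider
$$L_\gamma(h)=L(h)+\sum_{r=3}^{M}\gamma_r\,\mathcal C_r(h).$$
For triangles, Mele (2017, Appendix D, Theorem 16) shows that constants are not optimal when $\gamma_3>0$ and $\beta$ is sufficiently negative. The remainder in (5) allows us to find the exact threshold when the $\gamma_r$ are small.

Norms in this section are $L^2$ norms. Given $\mu\in(0,1)$ and $h$, take $m$ and $d$ from (11), and write
$$f=h-\mu=f_0+f_1,\qquad f_0(x,y)=m(x)-m(y),\qquad \mathcal N=\|f_1\|^2+\|m\|^4 .$$
Since $\iint ff_0=2\|m\|^2=\|f_0\|^2$, the decomposition is orthogonal. As $\|f\|\le1$, it follows that $\mathcal N\le\|f\|^2\le3\sqrt{\mathcal N}$.

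**LEMMA 7** *For each compact subset of $(0,1)$ there is $\kappa>0$ such that*
$$\mathcal I_\mu(h)+Q_\mu(h)/\omega\ge\kappa\,\mathcal N$$
*for all $\mu$ in the subset and all graphons $h$.*

**Proof.** For real $d,m\to0$, uniformly in $\mu$,
$$\Delta_\mu(\mu+d+m,\mu+d-m)=\frac{3d^2}{2\omega}-\frac{1-2\mu}{\omega^2}dm^2+\frac{1-3\omega}{6\omega^3}m^4+o(d^2+m^4).$$
The quadratic form in $(d,m^2)$ has discriminant $-\omega^{-3}$, so it is positive definite. By Lemma 1 and compactness, $\int\Delta_\mu(a,b)\ge\kappa_1(\|d\|^2+\|m\|^4)$ for some $\kappa_1>0$.

Replacing $(h,\mu)$ by $(1-h,1-\mu)$ if necessary, assume that $\rho\ge\frac12$. Then $h^\circ\le2$, and so $R(h)\ge\frac14\|h-h^\circ\|^2$. Moreover,
$$h-h^\circ=f_1+\int d-d(x)-d(y)-\frac{(a(x)-\rho)(b(y)-\rho)}{\rho}.$$
We have $\|a-\rho\|\,\|b-\rho\|\le\|d+m\|\,\|d-m\|\le\|d\|^2+\|m\|^2$. Therefore $\|f_1\|\le\|h-h^\circ\|+5\|d\|+2\|m\|^2$, and the claim follows from (5). ■

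**THEOREM 5** *Fix $\alpha\in\mathbb R$ and $M\ge3$. There is $\varepsilon_0>0$ such that the following holds whenever $\sum_r|\gamma_r|\le\varepsilon_0$. Let $\mu_c\in(0,1)$ be the unique root of*
$$\alpha=\log\frac{\mu_c}{1-\mu_c}+\frac2{1-\mu_c}+\sum_rr\gamma_r\mu_c^{r-1},$$
*and put*
$$\beta_c=-\frac1{\mu_c(1-\mu_c)}-\sum_rr\gamma_r\mu_c^{r-2}.$$

1. *If $\beta_c\le\beta\le0$, then $L_\gamma$ has a unique maximizer, and it is constant.*
2. *If $\beta<\beta_c$, no maximizer of $L_\gamma$ is constant.*

**Proof.** Take $\varepsilon_0\le M^{-2}$. Then the equation for $\mu_c$ has a strictly increasing right side, and $L_\gamma$ is strictly concave on constants for $\beta\le0$. Let $\mu$ be the best constant, and put $\hat\lambda=-\beta-\sum_rr\gamma_r\mu^{r-2}\ge-1$. The first order condition is
$$\log\frac\mu{1-\mu}=\alpha-2\hat\lambda\mu-\sum_rr\gamma_r\mu^{r-1}.\tag{18}$$
Since $\mu$ increases with $\beta$, the conditions $\hat\lambda\omega\le1$, $\mu\ge\mu_c$ and $\beta\ge\beta_c$ are equivalent.

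Expand $\mathcal C_r(\mu+f)$ over the subsets of arcs that carry $f$. The empty set, the single arcs and the adjacent pairs contribute $\mu^r+r\mu^{r-1}\iint f+r\mu^{r-2}Q_\mu(h)$. Every other term is a product of path densities of $f$, or the full cycle density of $f$. As a multilinear form, it is bounded by the product of the $L^2$ norms of its arguments. There are three kinds of such terms.

- Two disjoint arcs give $(\iint f_1)^2\le\mathcal N$.
- A term with three arcs is odd in $f$ and invariant under transposition, so it vanishes at the antisymmetric kernel $f_0$. Its absolute value is thus at most $3\|f_1\|\|f\|^2\le9\mathcal N$.
- A term with four or more arcs has absolute value at most $\|f\|^4\le9\mathcal N$.

Consequently,
$$\big|L_\gamma(\mu)-L_\gamma(h)-\mathcal I_\mu(h)-\hat\lambda Q_\mu(h)\big|\le9\cdot2^M\varepsilon_0\,\mathcal N .\tag{19}$$

If $\hat\lambda\omega>1$, the graphon (6) has $\mathcal N=\varepsilon^4$, and it again beats $\mu$ for small $\varepsilon$.

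Suppose that $\hat\lambda\omega\le1$. Then (18) gives
$$\alpha-1-\frac2{1-\mu}\le\log\frac\mu{1-\mu}\le\alpha+3,$$
so $\mu$ lies in a compact subset of $(0,1)$ that depends only on $\alpha$. Take $\kappa\le1$ from Lemma 7. Pinsker's inequality $\mathcal I_\mu\ge2\|f\|^2$ and the bound $|Q_\mu|\le\|f\|^2$ give $\mathcal I_\mu-Q_\mu\ge\mathcal N$. Since $-1\le\hat\lambda\le1/\omega$, a convex combination with Lemma 7 gives $\mathcal I_\mu+\hat\lambda Q_\mu\ge\kappa\mathcal N$. Choose $\varepsilon_0$ so that $9\cdot2^M\varepsilon_0<\kappa$. Then (19) shows that $L_\gamma(\mu)>L_\gamma(h)$ for all $h\ne\mu$. ■

## 7 Large networks and identification

We return to the random network $G_n$ drawn from (1). Mele (2017) observes that the externality can be identified from the large-network limit only when it is negative and strong enough. Our results say exactly how strong it must be.

**PROPOSITION 1**

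1. *If $-C(\alpha)\le\beta\le0$, then $G_n\to\mu$ in $\delta_\square$ in probability. A given limit $\mu$ is shared by all parameters on the segment*
$$\alpha+2\beta\mu=\log\frac\mu{1-\mu},\qquad-\frac1{\mu(1-\mu)}\le\beta\le0 .$$
2. *In each case of Theorem 3, $G_n\to h_{c,t}$ in $\delta_\square$ in probability.*
3. *If $\beta<-C(\alpha)$, no other parameter pair has a maximizer in common with $(\alpha,\beta)$.*

**Proof.** Parts 1 and 2 follow from Theorems 1, 2 and 3, the case $\beta=0$ being that of independent links. The derivation of (8) does not use the sign of $\beta$, so every maximizer satisfies
$$\log\frac{h(x,y)}{1-h(x,y)}=\alpha+\beta\,(b(x)+a(y)).$$
If $\beta<-C(\alpha)$, then $h$ is not constant, and so neither is $b(x)+a(y)$. The equation then determines $\alpha$ and $\beta$ from $h$. ■

Some cases remain open. For $\alpha>\log\frac{1+\sqrt3}2$ and intermediate $\beta$, we have shown that the maximizers are finite hierarchies, but we have not located the transitions between different numbers of levels. We have also not treated reciprocity or large cycle parameters.
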